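# Freezing Transition in a Quenched Inhibitory Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inhibitory integrate-and-fire network of Krapivsky and Redner with its wiring held fixed. Every neuron has exactly $K\ge2$ inputs and $K$ targets, and a spike lowers the voltage of each target by $\Delta$. For an infinite, locally tree-like network with independent uniform initial voltages, we prove that the firing becomes periodic if and only if $K\Delta\le1$. The density of timing defects decays exponentially when $K\Delta<1$, with a relaxation time that we determine exactly, and is of order $1/t$ when $K\Delta=1$. When $K\Delta>1$, its average over any three periods stays bounded away from zero. For $K\Delta\le 1$ we also obtain a closed rate equation and the limiting voltage distribution.

## I. Introduction

Deterministic networks of inhibitory neurons can lock into periodic firing, and they can also fire irregularly for very long times. Convergence to periodic patterns and stability against small perturbations have been established for classes of finite networks [1,2]. Simulations of diluted networks, however, show irregular transients whose length grows exponentially with the network size [3,4]. Zillmer, Livi, Politi and Torcini [3] found numerically, for leaky neurons, that a transition separates the locked and irregular regimes. They suggested an analogy with directed percolation and noted that linear stability analysis cannot locate the threshold. We know of no published proof of such a transition.

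Here we prove one in the minimal model of Krapivsky and Redner [5]. The voltage of a neuron rises at unit rate. On reaching 1 it is reset to 0, and the voltages of $K$ other neurons drop by $\Delta$. Reference [5] solves the *annealed* model, in which the targets are redrawn at every spike. The interspike intervals are then random, with mean
$$T=1+g,\qquad g\equiv K\Delta .$$
Simulations with $K=50$ and $\Delta=1/50$ gave essentially the same voltage distribution for *quenched*, or fixed, wiring. But a quenched network has no source of noise. Do its interspike intervals remain random?

We consider networks of $N$ neurons in which each neuron has exactly $K\ge 2$ targets and $K$ inputs. The condition on the inputs is ours, and it makes a common period possible. We assume that for every $r$, the fraction of neurons whose inputs, traced back $r$ steps, form a tree tends to 1 as $N\to\infty$. Wiring by $K$ independent random permutations is an example. The initial voltages are independent and uniform on $[0,1)$. We let $N\to\infty$ at fixed time, a limit constructed in the Appendix.

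Let $n(t)$ be the number of spikes emitted by a tagged neuron up to time $t$. Departures from firing with period $T$ are measured by the defect variable and the defect density,
$$d(t)=n(t+T)-n(t)-1,\qquad \rho(t)=\langle|d(t)|\rangle. \tag{1}$$
Under the above assumptions we prove the following.

**(i)** *If $K\Delta<1$, then $\rho(t)\asymp e^{-t/\tau}$, where $\tau$ is the positive root of*
$$K\tau\sum_{k=1}^K b_k\left(e^{k\Delta/\tau}-1\right)=1,\qquad b_k=\binom{K-1}{k-1}\frac{k^{k-2}\Delta^{k-1}(T-k\Delta)^{K-k-1}}{T^{K-1}}. \tag{2}$$
*With probability one, the tagged neuron eventually fires with period exactly $T$.*

**(ii)** *If $K\Delta=1$, then $\rho(t)\asymp 1/t$.*

**(iii)** *If $K\Delta>1$, then $\inf_{t\ge0}\int_t^{t+3T}\rho(s)\,ds>0$.*

Here $\asymp$ means that the ratio lies between two positive constants for all large $t$. These constants, the positive constants $c,C,\gamma$ below, and those implied by $O(\cdot)$ depend only on $K$ and $\Delta$. The parameters simulated in Ref. [5] happen to be exactly the critical ones.

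Section II derives the rate equation and the steady state for $g\le1$. Statements (i) and (ii) are proved in Sec. III and statement (iii) in Sec. IV. Section V contains a summary.

## II. Rate Equation and the Steady State

Let $U$ be the initial voltage of the tagged neuron and $n_1,\dots,n_K$ the spike counts of its inputs, with all counts zero at negative times. Define
$$y(t)=t-\Delta\sum_j n_j(t),\qquad Y(t)=\sup_{s\le t}y(s),\qquad Z=Y-y .$$
The function $Y$ is continuous. It grows at unit rate when $Z=0$ and is constant otherwise. The $k$th spike occurs when $U+y$ first reaches $k$, so for $t\ge0$
$$n(t)=\lfloor U+Y(t)\rfloor,\qquad V(t)=\{U+Y(t)\}-Z(t), \tag{3}$$
where braces denote the fractional part. The time of this spike satisfies
$$s_k=k-U+\Delta\sum_j n_j(s_k). \tag{4}$$
(Simultaneous spikes of different neurons have probability zero.) Hence every interspike interval is one of $1,1+\Delta,1+2\Delta,\dots$.

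This quantization gives defects a minimal duration. If $d(t)>0$, two consecutive spikes lie in $(t,t+T]$. They are at most $T-\Delta$ apart, so $d>0$ on an interval of length $\Delta$ containing $t$. If $d(t)<0$ and $t\ge\Delta$, then $(t,t+T]$ lies in a silent stretch of length at least $T+\Delta$, with the analogous conclusion. Therefore, for $a\ge\Delta$,
$${\rm Prob}\big(d\not\equiv0\text{ on }[a,b]\big)\le\frac1\Delta\int_{a-\Delta}^{b+\Delta}\rho(s)\,ds. \tag{5}$$

In the infinite network, $n_1,\dots,n_K$ are independent copies of $n$ and are independent of $U$. Averaging Eq. (3) over $U$ shows that $m(t)\equiv\langle n(t)\rangle$ equals $\langle Y(t)\rangle$ for $t\ge 0$. It also gives the firing rate and the defect density:
$$P_1(t)\equiv\dot m(t)={\rm Prob}[Z(t)=0],\qquad \rho(t)=\big\langle|Y(t+T)-1-Y(t)|\big\rangle. \tag{6}$$
In particular, $\rho$ is continuous.

Now let $g\le1$. An input fires at most once per unit time, so $y(s+1)\ge y(s)$, and the supremum defining $Y(t)$ may be restricted to $[t-1,t]$. Let $\alpha_1\le\dots\le\alpha_K$ be the ordered ages, at time $t$, of the latest spikes of the $K$ inputs. An input that has not yet fired has infinite age. Then
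$$Z(t)=\max\{0,\ \Delta-\alpha_1,\ \dots,\ K\Delta-\alpha_K\}. \tag{7}$$
For $x\le1$, a given input has age less than $x$ with probability $m(t)-m(t-x)$. We thus obtain the closed rate equation
$$P_1(t)=G\big(m(t)-m(t-\Delta),\ \dots,\ m(t)-m(t-K\Delta)\big). \tag{8}$$
Here $G(x_1,\dots,x_K)={\rm Prob}(\xi_k>x_k\text{ for all }k)$, where $\xi_1\le\dots\le\xi_K$ are $K$ independent uniform points of $[0,1]$ placed in order. In each argument, $G$ is nonincreasing with Lipschitz constant at most $K$. The ballot theorem [6] states that
$$G(x,2x,\dots,Kx)=1-Kx\qquad(0\le Kx\le1). \tag{9}$$
Thus $m=t/T$ solves Eq. (8).

We show that this solution is attracting. For use in Sec. IV, we allow any $g$ and suppose only that Eq. (8) holds on $[t_0,t_0+T]$ with an error of size at most $\epsilon$. Put $\mu(t)=m(t)-t/T$, and let $\omega(t)$ be the difference between the maximum and minimum of $\mu$ on $[t-T,t]$. Changing the arguments of $G$ one at a time gives
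$$\Big|\dot\mu(t)+\sum_k c_k(t)\,[\mu(t)-\mu(t-k\Delta)]\Big|\le\epsilon,\qquad 0\le c_k\le K. \tag{10}$$
Let $\mu_+$ be the maximum of $\mu$ on $[t_0-T,t_0]$. By Eq. (10), the running maximum of $\mu$ subsequently grows at rate at most $\epsilon$. Hence $v(t)=\mu_++\epsilon(t-t_0)-\mu(t)$ is nonnegative and at least $\mu(t-k\Delta)-\mu(t)$. Equation (10) then gives $\dot v\ge-K^2v$, so that on $[t_0,t_0+T]$
$$\mu(t)\le\mu_++\epsilon T-e^{-K^2T}[\mu_+-\mu(t_0)].$$
Combining this with the corresponding bound for the minimum, and using Eq. (10) once more, we find
$$\omega(t_0+T)\le\big(1-e^{-K^2T}\big)\omega(t_0)+2\epsilon T,\qquad |P_1(t)-1/T|\le K^2\omega(t)+\epsilon. \tag{11}$$
For $g\le1$ we have $\epsilon=0$. Therefore $\omega$ decays exponentially and
$$P_1(t)=1/T+O(e^{-\gamma t}). \tag{12}$$

By Eqs. (7) and (12), the law of $Z(t)$ converges exponentially fast, in total variation, to the law obtained from ages uniform on $[0,T]$. This limit is the workload of a queue with periodic sources [7]. Its tail $W(z)={\rm Prob}(Z>z)$ equals 1 for $z<0$, while for $z\ge0$
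$$W(z)=\sum_{z/\Delta<k\le K}\binom Kk\Big(\frac{u_k}{T}\Big)^k\Big(1-\frac{u_k}{T}\Big)^{K-k}\frac{1+z}{T-u_k},\qquad u_k=k\Delta-z .$$
Indeed, the $k$th term is the probability that $\Delta\cdot\#\{\text{ages}\le u\}-u$ passes through $z$ for the last time at $u=u_k$, and its final factor comes from Eq. (9).

The fractional part in Eq. (3) is uniform and independent of the inputs. For $g\le 1$ the voltage density therefore converges to
$$P(V)=W(-V)-W(1-V). \tag{13}$$
Its value at threshold is $1/T$, as in the annealed model. However, it vanishes for $V<-g$, whereas the annealed density has an exponential tail.

## III. Relaxation of a Single Neuron

A steady voltage distribution does not tell us whether individual neurons fire periodically. To decide this for $g\le1$, which we assume throughout this section, we show that $Y(t)$ is exactly affine in each input train.

### A. Propagation of defects

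Single out input $j$, and let $y_0$ and $Y_0$ be the functions $y$ and $Y$ computed without it. Call $s$ a *record time* if $y_0(s)=Y_0(s)$. The set
$$J=\{s\le t:\ y_0(s)=Y_0(s)>Y_0(t)-\Delta\}$$
consists of the last $\Delta$ units of record time before $t$. The other inputs deliver at most $K-1$ spikes in a time $g$, so $Y_0(s+g)\ge Y_0(s)+\Delta$. Consequently $J\subset(t-g,t]$, and $J$ is determined by the spikes of the other inputs in $(t-1,t]$.

Since $n_j$ is nondecreasing, $Y(t)=\sup_{s\le t}[Y_0(s)-\Delta n_j(s)]$. The bracket does not decrease under $s\to s+1$, so we may again restrict $s$ to $[t-1,t]$. If $n_j$ jumps from $k$ to $k+1$ at $s_*\in(t-1,t]$, then
$$Y(t)=\max\{Y_0(s_*),Y_0(t)-\Delta\}-k\Delta .$$
Moreover, the length of $J\cap[s_*,t]$ is $Y_0(t)$ minus this maximum. Therefore
$$Y(t)=Y_0(t)-\int_J n_j(s)\,ds. \tag{14}$$
This also holds if $n_j$ has no jump in the window. The derivation used only that the spikes in each train are at least one time unit apart.

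The quantity $Y(t+T)-1$ is the value of $Y(t)$ for the shifted trains $n_j'(s)=n_j(s+T)-1$. Replacing $n_j$ by $n'_j$ successively for $j=1,\dots,K$, we get from Eqs. (6) and (14), for $t\ge1$,
$$\rho(t)=\Big\langle\Big|\sum_jX_j\Big|\Big\rangle,\qquad X_j=\int_{J_j}d_j(s)\,ds. \tag{15}$$
The set $J_j$ is built from $n'_1,\dots,n'_{j-1},n_{j+1},\dots,n_K$, so it is independent of $d_j=n_j'-n_j$. On $[t-1,t]$ the function $d_j$ has at most one upward and one downward unit step, and so cannot take both signs. Hence
$$\sum_j\langle|X_j|\rangle=\int_0^g\kappa_t(u)\rho(t-u)\,du,\qquad \kappa_t(u)=\sum_j{\rm Prob}(t-u\in J_j). \tag{16}$$
Each $J_j$ has length $\Delta$, so $\int\kappa_t=g$ at every time. Thus defects reproduce with mean multiplication factor $K\Delta$.

To find the limiting kernel, let the other $K-1$ inputs be periodic with independent uniform phases. For a record time $s$, let $B(s)$ be the further time needed for $Y_0$ to grow by $\Delta$. We show in the Appendix that, for every $g$, $B$ takes only the values $\Delta,\dots,K\Delta$, and
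$${\rm Prob}\big[s\text{ is a record time},\ B(s)=k\Delta\big]=b_k,\qquad \sum_{k=1}^K kb_k=1. \tag{17}$$
A record time $t-u$ belongs to $J$ exactly when $B>u$. By Eq. (12), $\kappa_t$ therefore converges uniformly, at an exponential rate, to
$$\kappa(u)=K\sum_{k>u/\Delta}b_k .$$
This kernel is at least $Kb_K>0$ on $(0,g)$. Write $\bar\rho(t)=\int_0^g\kappa(u)\rho(t-u)\,du$. Equations (15) and (16) give
$$\big[1-Ce^{-\gamma t}-Cq(t)\big]\,\bar\rho(t)\ \le\ \rho(t)\ \le\ \big[1+Ce^{-\gamma t}\big]\,\bar\rho(t), \tag{18}$$
where $q(t)={\rm Prob}(d\not\equiv0\text{ on }[t-1,t])$. The upper bound is the triangle inequality. For the lower bound, keep $|X_j|$ only when no other input has a defect in $[t-1,t]$, which reduces $\kappa_t$ by at most $K^2q(t)$.

We shall repeatedly compare $\rho$ with a function that obeys the reverse of one of these inequalities. Since $\bar\rho(t)$ involves only earlier times, a strict ordering on an initial unit interval persists: there can be no first point of contact.

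### B. Upper bounds

Let $g<1$. Equation (2) says that $\kappa(u)e^{u/\tau}$ is a probability density. Convolution with this density multiplies $e^{-\gamma t}$ by a factor greater than 1. Hence, for large $A$ and then large $t$, positive multiples of $e^{-t/\tau}(1-Ae^{-\gamma t})$ obey the reverse of the upper inequality in (18). It follows that $\rho=O(e^{-t/\tau})$. By Eq. (5), the probability of any defect after time $t$ tends to zero, so the neuron eventually becomes periodic.

For $g=1$, decay comes from the cancellation of opposite defects. Now $T=2$, $\Delta\le1/2$, and $d$ takes only the values $0,\pm1$. By Eq. (12), $\langle d\rangle=O(e^{-\gamma t})$, so
$$\rho_\pm(t)\equiv{\rm Prob}[d(t)=\pm1]=\tfrac12\rho(t)+O(e^{-\gamma t}).$$

Suppose that inputs $3,\dots,K$ are silent in $(t-1,t]$. The probability of this event tends to $2^{2-K}$. Let $S$ be the set of $s\in(t-\Delta,t)$ such that $d_1(s)=-1$, $d_2(s)=1$, and input 2 has no spike in $(s-\Delta,s]$. For $s\in S$, the train $n_1'$ has no spike in $(s-\Delta,s]$ either, because $d_1(s)=-1$. So the trains defining $J_1$ contain at most one spike in $(t-1,s]$, and it precedes $s$ by at least $\Delta$. The same is true for $J_2$. Since also $Y_0(s)>Y_0(t)-\Delta\ge Y_0(t-1)$, we have $S\subset J_1\cap J_2$.

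If $S$ has positive length $|S|$, then $X_1\le-|S|$ and $X_2\ge|S|$, and the triangle inequality in Eq. (15) loses at least $2|S|$. Averaging gives, for large $t$,
$$\rho(t)\le\int_0^1\kappa_t(u)\rho(t-u)\,du-c\int_{t-\Delta}^t\rho_-(s)\,[\rho_+(s)-w(s)]\,ds. \tag{19}$$
Here $w(s)$ is the probability that a neuron has $d(s)=1$ and also fires at some $s_*\in(s-\Delta,s]$.

In the latter event the two intervals following $s_*$ sum to less than $2+\Delta$, so both equal 1. All $K$ inputs of that neuron are then silent in $(s_*,s_*+2]$. Given the inputs, its spikes have intensity $\dot Y\le1$, and so
$$w(s)\le\int_{s-\Delta}^s\rho_-(s_*)^K\,ds_* .$$

Put $M=M(t)=\sup_{s\ge t-1}\rho(s)\le1$. Up to errors $O(e^{-\gamma t})$, we have $w\le M/8$ in Eq. (19), and the last integrand is at least $M^2/32$ wherever $\rho(s)\ge M/2$. Times with $\rho(s)<M/2$ instead lower the first integral, which is at most $M-c\int_{t-\Delta}^t[M-\rho(s)]\,ds$. Together these bounds give $\rho(t)\le M-cM^2+Ce^{-\gamma t}$. We may take $c\le1/2$, so that $M-cM^2$ increases with $M$. Then
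$$M(t+1)\le M(t)-cM(t)^2+Ce^{-\gamma t},$$
and induction yields $\rho=O(1/t)$.

### C. Lower bounds

We first check that $\rho$ does not vanish at all large times. If it did, $\mu$ would eventually be periodic, and hence constant because $\omega\to0$. Let $[t_*,\infty)$ be the largest half-line on which $\mu$ is constant. We have $t_*\ge0$, since $\mu=-t/T$ at negative times.

For $t_*+(K-1)\Delta<t<t_*+K\Delta$, the left side of Eq. (8) and the first $K-1$ arguments of $G$ have their stationary values. Now $G$ is monotone in its last argument, and strictly so near the stationary point. Thus the last argument is stationary too, and $\mu$ is constant on $(t_*-\Delta,\infty)$, a contradiction.

The upper bounds and Eq. (5) give $q\to0$. The lower inequality in (18) now shows that $\rho(t)>0$ for all large $t$.

For $g<1$, $q$ is exponentially small and can be absorbed into the term $Ce^{-\gamma t}$ by decreasing $\gamma$. Comparison with a small multiple of $e^{-t/\tau}(1+Ae^{-\gamma t})$, with $A$ large, completes the proof of (i).

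For $g=1$, put $R(t)=\int_{t-1}^t\rho$. At large times Eq. (18) gives $cR\le\rho\le CR$. In particular $\dot R\le CR$, so $R$ grows by at most a bounded factor in unit time. Its decay is also bounded, since
$$R(t)\ge c\int_{t-1}^{t-1/2}R\ \ge\ \frac c2\int_{t-3/2}^{t-1}\rho\ \ge\ \frac{c^2}2\int_{t-3/2}^{t-1}R\ \ge\ c'R(t-1).$$
Equation (5) therefore gives $q(t)\le[R(t-1)+R(t)+R(t+1)]/\Delta\le C\bar\rho(t)$, and Eq. (18) becomes
$$\rho\ge\bar\rho\,\big(1-Ce^{-\gamma t}-C\bar\rho\big). \tag{20}$$
The right side increases with $\bar\rho$ when $\bar\rho$ is small. The function $\psi=A/t$ satisfies $(1+c/t)\psi\le\bar\psi\le2\psi$. It thus obeys the reverse of (20) for all sufficiently small $A$, beyond a time independent of $A$. Choosing $A$ so that initially $\psi<\rho$ proves (ii).

## IV. Persistence of Irregular Firing

For $g>1$, Eqs. (8) and (14) no longer hold exactly. We argue instead that a nearly periodic state would be too sensitive to the initial voltages to have been produced by them. The idea of comparing two copies comes from damage spreading [8] and from the theory of recursions on trees [9]. Warren [10] showed that a finite-state recursion whose two-copy dynamics is linearly unstable cannot be a function of the random variables at the vertices. We need a quantitative version for a recursion that holds only approximately.

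Fix $a\ge0$. Call a neuron *locked* if $d\equiv0$ on $[a,a+2T]$, and let $\delta$ be the probability that it is not locked. We shall bound $\delta$ from below, uniformly in $a$.

A locked neuron has a phase $\phi\in\mathbb R$, defined by $n(t)=\lfloor(t-\phi)/T\rfloor$ on $[a,a+3T]$. Since $\phi=s_k-kT$ for its spikes in this window, Eq. (4) shows that
$$\phi+U\in\Delta\mathbb Z. \tag{21}$$
For an unlocked neuron we set $\phi=-U$, so that Eq. (21) always holds. Let $E$ be the event that the tagged neuron and all its inputs are locked. Its probability is at least $1-(K+1)\delta$.

**The phases are nearly uniform.** Take $t\in[a+T,a+3T]$. On $E$ the neuron fires in $(t-T,t]$, so $Y(t)$ is the supremum of $y$ over $[t-T,t]$. Each input fires exactly once in $(t-T,t]$, and Eq. (7) follows. For $x\le g$, the probability that an input has age less than $x$ is $m(t)-m(t-x)+O(\delta)$. Thus Eq. (8) holds with an error $\epsilon=O(\delta)$.

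Furthermore, $|\mu(t+T)-\mu(t)|\le\rho(t)\le T\delta$ on $[a,a+2T]$. Hence $\omega(t_0+T)=\omega(t_0)+O(\delta)$ for $t_0\in[a+T,a+2T]$. Equation (11) then forces $\omega=O(\delta)$ and $P_1=1/T+O(\delta)$ throughout this full period. The phases of locked neurons, modulo $T$, have total probability $1-\delta$ and density at most $P_1$. The law of $\phi$ modulo $T$ is therefore within $O(\delta)$ of uniform in total variation.

**The input phases determine the output phase.** Consider the periodic trains $\lfloor(t-\phi_j)/T\rfloor$ on the whole line. Let $\tilde Y$ be the running maximum that they generate, and $Y_0$ the one generated without input 1. Then
$$\tilde Y(t)=\max_{k\in\mathbb Z}\Big[Y_0\big(\min\{t,\phi_1+(k+1)T\}\big)-k\Delta\Big],\qquad Y_0(t+T)=Y_0(t)+1+\Delta .$$
On $E$ we have $\tilde Y=Y$ in $[a+T,a+3T]$, since both are suprema over the last period. By periodicity, $\phi$ is then the first time at which $\tilde Y$ reaches $-U$.

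Let $\sigma(\ell)$ be the first time at which $Y_0$ reaches $\ell$. The time we seek is $\sigma(k\Delta-U)$, where $k$ is the smallest integer with $k\Delta-U\le Y_0(\phi_1+(k+1)T)$. Thus, on $E$,
$$\phi=F(U;\phi_1,\dots,\phi_K)\equiv\sigma(-U-h\Delta),\qquad h=\lfloor U+Y_0(\phi_1+T)\rfloor. \tag{22}$$
As a first-passage time of $\tilde Y$, the function $F$ is symmetric in the input phases.

Write $\|x\|=\min(1,|x|)$. Suppose that $\phi_1$ is replaced by $\phi_1'>\phi_1$, changing $F$ to $F'$, and put $x=\|\phi'_1-\phi_1\|$. The interval $\big(Y_0(\phi_1+T),\,Y_0(\phi_1+T+x)\big]$ has length at most 1. If it contains a point $\ell=H-U$ with $H$ an integer, then $h$ passes from at most $H-1$ to at least $H$. Since $-U-H\Delta=\ell-H(1+\Delta)$, this gives
$$F-F'\ge\sigma(\ell+\Delta)-\sigma(\ell).$$
Averaging over $U$ and substituting $\ell=Y_0(s+T)$, we find
$$\int_0^1\|F-F'\|\,dU\ \ge\ \int_{\phi_1}^{\phi_1+x}\beta(s)\,ds, \tag{23}$$
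where $\beta(s)=\|B(s)\|$ at record times and $\beta(s)=0$ otherwise.

The function $\beta$ lies in $[0,1]$ and depends only on $\phi_2,\dots,\phi_K$ modulo $T$. When these are uniform, Eq. (17) shows that its mean is $\theta=\sum_kb_k\|k\Delta\|$. For $g>1$ we have $\|k\Delta\|\ge k/K$ for all $k\le K$, with strict inequality at $k=1$. The sum rule in Eq. (17) gives
$$K\theta>1. \tag{24}$$

**Unlocked neurons cannot be rare.** Make a second copy of the network by redrawing each initial voltage independently with probability $\eta$. Let $\phi'$ be the new phase of the tagged neuron, and set
$$D(\eta)=\langle\|\phi-\phi'\|\rangle,\qquad p(\eta)={\rm Prob}(\phi\ne\phi').$$
The phase is a measurable function of the initial voltages, so it can be approximated in probability by functions of finitely many of them. Since $\|\cdot\|$ is bounded and obeys the triangle inequality, $D$ is a uniform limit of polynomials in $\eta$. It is therefore continuous, with $D(0)=0$.

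Let $c_0>0$ be the mean distance of $U-U'$ from $\Delta\mathbb Z$, where $U'$ is an independent copy of $U$. If the tagged voltage is redrawn, Eq. (21) shows that $\|\phi-\phi'\|$ has conditional mean at least $c_0$. If it is not redrawn and $\phi\ne\phi'$, then $\|\phi-\phi'\|\ge\|\Delta\|\ge c_0$. Hence
$$D\ge c_0\max(\eta,p). \tag{25}$$
In particular, $D$ takes every value in $[0,c_0]$.

Equation (22) holds in both copies except with probability $O(\delta)$. The input pairs $(\phi_j,\phi'_j)$ are independent copies of $(\phi,\phi')$. We keep only the disjoint events on which the tagged voltage is not redrawn and exactly one input phase differs between the copies.

For each such event, apply Eq. (23). The mean of $\beta$ is $\theta+O(\delta)$, and requiring the other $K-1$ pairs to agree lowers it by at most $(K-1)p$. Thus
$$D\ge(1-\eta)\,KD\,\big[\theta-(K-1)p\big]-O(\delta).$$
By Eq. (25), there are constants $C_1,C_2$, independent of $a$ and $\eta$, such that
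$$C_2\,\delta\ge(K\theta-1)D-C_1D^2 .$$
Choose $\eta$ so that $D=\min\{c_0,(K\theta-1)/(2C_1)\}$. By Eq. (24), this gives a positive lower bound on $\delta$ that does not depend on $a$. Statement (iii) follows from Eq. (5) with $a=t+\Delta$, because $2T+2\Delta\le3T$.

## V. Summary

The infinite quenched network with $K\ge2$ inputs per neuron, started from independent uniform voltages, has a transition at $K\Delta=1$. Below it, timing defects die out exponentially, with a relaxation time that by Eq. (2) diverges as $(1-K\Delta)^{-1}$. At the critical point, their mutual cancellation gives the $1/t$ decay familiar from mean-field directed percolation. Above it, a positive fraction of the neurons departs from period $T$ in every window of three periods.

The annealed model has no such transition. For $K=50$ and $\Delta=1/50$, the interval distribution of Ref. [5] gives the value $T$ probability $K^Ke^{-K}/(T\,K!)\approx0.03$. In the quenched network studied here, the fraction of intervals equal to $T$ tends to 1.

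Several questions remain open. For $K\Delta>1$ we have not shown that the irregular state becomes stationary, nor determined its lifetime in a finite network. Our proofs also do not cover networks with unequal numbers of inputs, in which the neurons need not share a period.

## Appendix: The Infinite Network and Basic Identities

**The infinite network.** Equation (3) defines the response of a neuron to its inputs, and increasing an input count decreases the response. Start from $n^{(0)}=0$ at every neuron, and let $n^{(r+1)}$ be the response to the inputs $n^{(r)}$. On any network the even iterates increase, the odd iterates decrease, and the true spike count lies between consecutive iterates.

If $a_1\le a_2\le\cdots$ are the merged input spike times, with missing times set to $\infty$, then
$$Y(t)=\max_{k\ge1}\,[\min(a_k,t)-(k-1)\Delta].$$
Changing the inputs from $n_j$ to $\hat n_j$ therefore changes $Y(t)$ by at most $\sum_j\int_0^t|n_j-\hat n_j|$. On the $K$-ary tree of inputs we can average over $U$ at each step, and induction gives
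$$\big\langle|n^{(r+1)}(t)-n^{(r)}(t)|\big\rangle\le\frac{K^rt^{r+1}}{(r+1)!}. \tag{A1}$$
By Eq. (4), a neuron has only finitely many possible spike times in a bounded interval. The iterates therefore eventually coincide there, with probability one. Their limit is the unique solution on the tree. It is a measurable function of the initial voltages, and the inputs of the root are independent copies of it.

In a finite network, the same iterates enclose the count of every neuron whose input neighborhood is a tree to depth $r$. Each such neighborhood meets a bounded number of others. Equation (A1) and Chebyshev's inequality then show that population averages of $n(t)$ and $|d(t)|$, and the voltage distribution, converge in probability to their values on the tree.

**Proof of Eq. (17).** Take $s=0$. The $K-1$ periodic inputs each place one independent uniform spike in $(0,T)$. At most $K-1$ spikes arrive in the time $K\Delta<T$, so $B\le K\Delta$. Starting from a record time, $B=k\Delta$ precisely when $k-1$ spikes lie in $(0,k\Delta)$ and the $i$th of them precedes $i\Delta$. Given their number, this ordering has probability $1/k$, by Eq. (9) read from right to left.

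Time 0 is a record time precisely when the ordered ages satisfy $\alpha_i\ge i\Delta$, where a spike at $u\in(0,T)$ corresponds to the age $T-u$. For the $k-1$ early spikes this is automatic, because the $i$th has rank $K-i$ and age greater than $T-i\Delta$. For the remaining $K-k$ spikes, Eq. (9) gives the probability $1-(K-k)\Delta/(T-k\Delta)=1/(T-k\Delta)$. The required probability is thus
$$\binom{K-1}{k-1}\Big(\frac{k\Delta}T\Big)^{k-1}\Big(1-\frac{k\Delta}T\Big)^{K-k}\frac1{k\,(T-k\Delta)}=b_k .$$

For the sum rule, average over $s$ in one period and substitute $\ell=Y_0(s)$. Since $\sigma(\ell+1+\Delta)=\sigma(\ell)+T$,
$$\Delta\sum_kkb_k=\frac1T\Big\langle\int_0^{1+\Delta}[\sigma(\ell+\Delta)-\sigma(\ell)]\,d\ell\Big\rangle=\frac1T\Big\langle\int_0^{\Delta}[\sigma(\ell+1+\Delta)-\sigma(\ell)]\,d\ell\Big\rangle=\Delta .$$

## References

[1] D. Z. Jin, Phys. Rev. Lett. **89**, 208102 (2002).

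[2] S. Jahnke, R.-M. Memmesheimer, and M. Timme, Phys. Rev. Lett. **100**, 048102 (2008).

[3] R. Zillmer, R. Livi, A. Politi, and A. Torcini, Phys. Rev. E **74**, 036203 (2006); cond-mat/0603154.

[4] R. Zillmer, N. Brunel, and D. Hansel, Phys. Rev. E **79**, 031909 (2009).

[5] P. L. Krapivsky and S. Redner, *Steady State of an Inhibitory Neural Network*, nlin/0105058 (2001).

[6] H. E. Daniels, Proc. R. Soc. London A **183**, 405 (1945).

[7] J. W. Roberts and J. T. Virtamo, IEEE Trans. Commun. **39**, 298 (1991).

[8] B. Derrida and Y. Pomeau, Europhys. Lett. **1**, 45 (1986).

[9] D. J. Aldous and A. Bandyopadhyay, Ann. Appl. Probab. **15**, 1047 (2005).

[10] J. Warren, *Dynamics and endogeny for recursive processes on trees*, math/0506038 (2005).
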